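# Tight quantum query bounds for non-Hermitian gap problems with shift-dependent initial states

Claude

*Autonomous unpublished manuscript*

**Abstract.** General quantum eigensolvers for a non-Hermitian matrix $A$ scan complex shifts $\mu$, assuming for each shift an initial state with overlap $\gamma$ with the lowest singular vectors of $A-\mu I$. We determine, up to logarithms, the dimension-independent query complexity of the line gap and point gap problems in this model. Let $A$ be diagonalizable with Jordan condition number at most $K$, and let $\varepsilon$ be the accuracy. An algorithm making $Q$ block-encoding queries, at most $D$ per coherent run, needs $QD=\Omega(K^4\gamma^{-2}\varepsilon^{-3})$. This holds for $\gamma\le1/4$ and $K_0\le K\le2^{c/\varepsilon}$, with constants $K_0,c$. In this range, the algorithm of Zhang, Zhang, He and Yuan is optimal at its own depth. At unlimited depth the complexity is $\tilde\Theta(K^2\gamma^{-1}\varepsilon^{-3/2})$, which rules out Heisenberg scaling. We also treat Jordan blocks of any fixed size. Behind these bounds is a rule that does not involve $K$: the cost of certifying that a region contains no eigenvalue is governed by the integral of the fourth power of the resolvent norm.

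---

Line gaps, point gaps and the reality of the spectrum determine the relaxation, topology and $PT$ phase of a non-Hermitian system. Zhang, Zhang, He and Yuan [1] gave quantum algorithms for all three on general matrices. Their fuzzy quantum eigenvalue detector (FQED) tests whether $A-\mu I$ has a small singular value, starting from a state prepared for that shift. For diagonalizable $A$, scanning the shifts takes $\tilde O(K^3\gamma^{-1}\varepsilon^{-2})$ queries. Shift-dependent states also underlie the eigensolver of Lin and Shang [2], who pose lower bounds as an open direction, and the pseudospectrum method of Ref. [3].

Existing results do not say how much of this cost is necessary. Heisenberg scaling $\varepsilon^{-1}$ is known for states close to an eigenvector [4] or with few spectral components [5]. The tight lower bounds with a guiding state concern unitary and Hermitian matrices [6,7]. The lower bound for stability testing in Ref. [8] has no guiding state and uses diagonal matrices. None of these lower bounds involves $K$.

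Here we show that the cost found in Ref. [1] lies on an optimal trade-off between total queries and coherent depth, within the parameter range of Theorem 1. The main construction hides an eigenvalue under the pseudospectrum of another block, so that it affects the lowest singular vector only on a tiny disk. We then couple it weakly to a known vector. This makes the initial states valid while leaving them independent of the hidden eigenvalue. Matching algorithms follow from amplitude amplification and quantum backtracking.

***Gap problems.*** Let $\|A\|\le1$, and write $C_A(z)=\sigma_{\min}(A-z)$. This function is 1-Lipschitz and equals $\|(A-z)^{-1}\|^{-1}$ off the spectrum. We denote the closed disk with center $z$ and radius $a$ by $\mathcal D(z,a)$. In the following problems, $A$ has Jordan blocks of size at most $m$ and a Jordan basis of condition number at most $K$.

**Problem 1.** Let $f(z)=|\mathrm{Im}\,z|$ (*line gap*) or $f(z)=|z|$ (*point gap*). Let $g>\varepsilon$ be the minimum of $f$ on the spectrum. Output a point $\hat\lambda$ within $\varepsilon$ of an eigenvalue, with $f(\hat\lambda)\le g+\varepsilon$. The *real gap* problem is the point gap problem for matrices with real spectrum.

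**Problem 2** (*$PT$ witness*). Decide whether some eigenvalue has $|\mathrm{Im}\,\lambda|\ge\varepsilon$ or all have $|\mathrm{Im}\,\lambda|\le\varepsilon/2$.

An algorithm may use two oracles, their inverses and their controlled versions. The first is a block encoding $\mathscr O_A$. The second, $\mathscr P$, reads a shift $\mu$ and a threshold $\tau$ from a register and prepares a state $\psi_{\mu,\tau}$. Following Eq. (3) of Ref. [1], it satisfies

$$C_A(\mu)\le\tau\quad\Longrightarrow\quad\big\|\Pi^{A-\mu}_{\tau}\psi_{\mu,\tau}\big\|\ge\gamma ,\tag{1}$$

where $\Pi^X_\tau$ projects onto the right singular vectors of $X$ with singular value at most $\tau$. In general the state must depend on $\mu$: no single state works for a normal matrix with more than $\gamma^{-2}$ well-separated eigenvalues.

An algorithm is a finite sequence of *runs*. Each run starts from fresh qubits, applies a circuit chosen using earlier outcomes, and measures every qubit. Let $Q_{\rm be},Q_{\rm sp}$ bound the total calls to $\mathscr O_A,\mathscr P$, and let $D_{\rm be},D_{\rm sp}$ bound the calls within one run. These bounds must be independent of the dimension, as they are in Ref. [1]. The success probability must be at least $2/3$ for all valid oracles. Constants may depend on $m$, and a tilde hides logarithms of the parameters.

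**Theorem 1.** *Fix $m\ge1$ and put $\eta=\varepsilon^m/K$. Let $M=\varepsilon/\eta^2$ for the line gap, point gap and $PT$ witness, and $M=\varepsilon/\eta$ for the real gap.*

*(a) There are $K_0,c>0$, depending only on $m$, such that for $\gamma\le1/4$ and $K_0\le K\le2^{c/\varepsilon}$ every algorithm satisfies*

$$Q_{\rm be}D_{\rm be}=\Omega\!\left(\frac{M}{\gamma^2\eta^2}\right),\qquad Q_{\rm sp}D_{\rm sp}=\Omega\!\left(\frac{M}{\gamma^2}\right).\tag{2}$$

*(b) For every $1\le s\le\sqrt M/\gamma$ there is an algorithm with*

$$D_{\rm be}=\tilde O\!\left(\frac s\eta\right),\quad Q_{\rm be}=\tilde O\!\left(\frac{M}{\gamma^2\eta s}\right),\quad D_{\rm sp}=O(s),\quad Q_{\rm sp}=\tilde O\!\left(\frac{M}{\gamma^2s}\right).$$

The costs in Ref. [1] are those of the point $s=1/\gamma$. Hence neither of their query counts can be lowered by more than logarithms without deeper circuits. Taking $D=Q$ in (2) and $s=\sqrt M/\gamma$ in (b) gives the unrestricted complexity. Up to logarithms, the values of $Q_{\rm be}$ are as follows.

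| Problem | Ref. [1], optimal at depth $1/(\gamma\eta)$ | Optimal at unlimited depth |
|---|---|---|
| Line gap, point gap, $PT$ witness ($m=1$) | $K^3\gamma^{-1}\varepsilon^{-2}$ | $K^2\gamma^{-1}\varepsilon^{-3/2}$ |
| Real gap ($m=1$) | $K^2\gamma^{-1}\varepsilon^{-1}$ | $K^{3/2}\gamma^{-1}\varepsilon^{-1}$ |
| Line gap, point gap (fixed $m$) | $K^3\gamma^{-1}\varepsilon^{1-3m}$ | $K^2\gamma^{-1}\varepsilon^{1/2-2m}$ |

The lower bounds hold under a stronger promise than (1). Our states do not depend on $\tau$, and they have overlap at least $\gamma$ with a lowest right singular vector for every $\mu\in\mathbb C$.

The algorithms call $\mathscr P$ on superpositions of shifts. Such a call can be emulated by one controlled call per shift, which leaves $Q_{\rm be}$ and $D_{\rm be}$ unchanged.

***A fourth-power rule.*** The condition number enters these costs only through the resolvent. Let $Y$ be a nonempty compact subset of $\mathcal D(0,1)$. If $Y$ contains no eigenvalue of $A$, define

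$$Y_A=\bigcup_{y\in Y}\mathcal D\big(y,\tfrac12C_A(y)\big),\qquad \mathcal I_p(A,Y)=\int_{Y_A}\|(A-z)^{-1}\|^p\,d^2z .$$

Call an algorithm *sound for $Y$* if it answers True, with probability at least $2/3$, whenever $Y$ contains an eigenvalue. Set $r=1/500$ throughout.

**Theorem 2.** *(a) Let $\gamma\le1/4$, let $B$ be any matrix with $\|B\|\le r$, and let $Y\subset\mathcal D(0,r)$ contain no eigenvalue of $B$. Suppose a sound algorithm answers False on all $A$ satisfying*

$$C_B/253\le C_A\le C_B\quad\text{on }Y.\tag{3}$$

*Then $Q_{\rm be}D_{\rm be}=\Omega(\gamma^{-2}\mathcal I_4(B,Y))$ and $Q_{\rm sp}D_{\rm sp}=\Omega(\gamma^{-2}\mathcal I_2(B,Y))$.*

*(b) For every $Y$ and all $W,\Lambda\ge1$, there is a sound algorithm that answers False whenever $\mathcal I_4(A,Y)\le W$ and $C_A\ge1/\Lambda$ on $Y$. It makes $\tilde O(\Lambda/\gamma)$ queries per run and $\tilde O((\Lambda+W/\Lambda)/\gamma)$ in total.*

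Part (b) needs no bound on $K$ or $m$. A single disk of $Y_A$ gives

$$\int_{\mathcal D(y,C_A(y)/2)}C_A^{-4}\,d^2z\ \ge\ \frac{4\pi}{81}\,C_A(y)^{-2},\tag{4}$$

so the second condition in (b) is automatic for $\Lambda=3\sqrt W$. Also, (3) implies $\mathcal I_4(A,Y)=O(\mathcal I_4(B,Y))$ (see End Matter). Thus, for every $B$ and $Y$ in (a), that task has unrestricted query complexity

$$\tilde\Theta\Big(\gamma^{-1}\sqrt{\mathcal I_4(B,Y)}\Big).\tag{5}$$

***Screened eigenvalues.*** We now prove Theorem 2(a). Fix $b$ with $|b|=2r$. For $\lambda\in Y$, let $x$ be a unit vector with $\|(B-\lambda)x\|=C_B(\lambda)$. For $0\le t\le1$, define a *screen* $S$ and a *planted block* $G$ by

$$S=\begin{pmatrix}B&\frac12I\\0&bI\end{pmatrix},\qquad G=\begin{pmatrix}B&-t(B-\lambda)x\\0&\lambda\end{pmatrix}.$$

With $V_X=\begin{pmatrix}I&X\\0&I\end{pmatrix}$, direct multiplication gives

$$S=V_X(B\oplus bI)V_X^{-1}\ \text{ for }X=\tfrac12(b-B)^{-1},\qquad G=V_{tx}(B\oplus\lambda)V_{tx}^{-1}.\tag{6}$$

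These similarities have condition numbers at most $251^2$ and $3$. The new eigenvector of $G$ is $(tx,1)$. It has overlap of order $t$ with $x$, although the coupling has norm only $tC_B(\lambda)$.

**Lemma 1.** *Suppose $z\in\mathbb C$ and $C_G(z)<C_S(z)$. Then $|z-\lambda|\le C_B(\lambda)/8$, and every lowest right singular vector of $G-z$ has overlap at least $0.46\,t$ with $(x,0)$.*

We also need a depth-limited form of the hybrid argument [9]. The corresponding trade-off for Boolean search is known [10]. Both lemmas are proved in the End Matter.

**Lemma 2.** *Let $i$ be a random index from a finite set. Suppose that for all unit vectors $\phi$, with any ancillas,*

$$\mathbb E_i\|(\mathscr O_i-\mathscr O_0)\phi\|^2\le\alpha,\qquad\mathbb E_i\|(\mathscr P_i-\mathscr P_0)\phi\|^2\le\beta,$$

*and likewise for the inverses. An algorithm that answers False on instance $0$ and True on every instance $i$ has $\alpha Q_{\rm be}D_{\rm be}+\beta Q_{\rm sp}D_{\rm sp}\ge10^{-5}$.*

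Choose a maximal family of pairwise disjoint disks $\mathcal D_j=\mathcal D(\lambda_j,c_j/2)$, $j=1,\dots,J$, with $\lambda_j\in Y$ and $c_j=C_B(\lambda_j)$. A covering argument in the End Matter gives

$$\mathcal I_2(B,Y)=O(J),\qquad\mathcal I_4(B,Y)=O(\Sigma),\qquad\Sigma:=\sum_jc_j^{-2}.\tag{7}$$

The False instance is

$$A_0=S\oplus B^{\oplus J}\oplus bI_H ,$$

where the last summand has basis $e_1,\dots,e_H$. The diagonal blocks of $(S-z)^{-1}$ are $(B-z)^{-1}$ and $(b-z)^{-1}I$, so $C_{A_0}=C_S\le C_B$ everywhere. On $Y$ we have $|b-z|\ge r$ and $C_B\le2r$. Hence

$$C_S^{-1}\le C_B^{-1}+(2rC_B)^{-1}+r^{-1}\le253\,C_B^{-1},$$

and $A_0$ satisfies (3).

Let $x_j$ be the vector $x$ for $\lambda_j$, placed in the $j$th copy of $B$. The True instance $A_{j,h}$ is obtained by replacing the block $B\oplus b$ on that copy and $e_h$ with $G$, for $\lambda=\lambda_j$ and $t=4\gamma$.

*Initial states.* Let $u_\mu$ be a lowest right singular vector of $S-\mu$. All instances use the same oracle $\mathscr P$, which prepares

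$$\psi_\mu=\begin{cases}(u_\mu+x_j)/\sqrt2,&\mu\in\mathcal D_j,\\ u_\mu,&\mu\notin\bigcup_j\mathcal D_j .\end{cases}$$

This is valid for $A_0$. For $A_{j,h}$, the smallest singular value at $\mu$ is $\min\{C_S(\mu),C_G(\mu)\}$. If the screen attains it, the overlap is at least $1/\sqrt2$. Otherwise Lemma 1 gives $\mu\in\mathcal D_j$ and an overlap of at least $0.46\cdot4\gamma/\sqrt2>\gamma$. Valid but uninformative guiding states also appear in the Hermitian bound of Ref. [7].

*Block encodings.* We use the dilation

$$\mathscr O_X=\begin{pmatrix}X&\sqrt{I-XX^\dagger}\\\sqrt{I-X^\dagger X}&-X^\dagger\end{pmatrix},$$

which respects direct sums. For $\|X\|,\|X'\|\le1/2$, the power series of the square root gives $\|\mathscr O_X-\mathscr O_{X'}\|\le2\|X-X'\|$.

Let $\Pi_j$ project onto the $j$th copy of $B$, and $\Pi'_h$ onto $e_h$. Passing from $B\oplus b$ to $B\oplus\lambda_j$ changes the oracle by at most $6r$, and only on the range of $\Pi'_h$. Passing on to $G$ changes it by at most $2tc_j\le4r$, on the range of $\Pi_j+\Pi'_h$. Therefore

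$$\|(\mathscr O_{A_{j,h}}-\mathscr O_{A_0})\phi\|\le8\gamma c_j\|\Pi_j\phi\|+\|\Pi'_h\phi\|,$$

and the same holds for the inverses.

Draw $h$ uniformly, and draw $j$ with probability $c_j^{-2}/\Sigma$, the weighting of variable-time search [11]. Lemma 2 applies with $\alpha=128\gamma^2/\Sigma+2/H$ and $\beta=0$. Taking $H\ge\Sigma/\gamma^2$ gives $Q_{\rm be}D_{\rm be}=\Omega(\Sigma/\gamma^2)$, even if calls to $\mathscr P$ are free.

*State-preparation bound.* Now take $t=0$ in the True instances. For $A_0$, let $\mathscr P$ prepare $u_\mu$. For $A_{j,h}$ and $\mu\in\mathcal D_j$, follow this preparation by the plane rotation

$$u_\mu\mapsto\sqrt{1-\gamma^2}\,u_\mu+\gamma e_h.$$

One of $u_\mu,e_h$ is always a lowest singular vector, and outside $\mathcal D_j$ Lemma 1 shows that $u_\mu$ is. So these oracles are valid.

The rotation is within $2\gamma$ of the identity, and the disks are disjoint. For uniform $j$ and $h$, Lemma 2 applies with $\alpha=1/H$ and $\beta=4\gamma^2/J$. Since $Q_{\rm be}$ is independent of the dimension, letting $H\to\infty$ gives $Q_{\rm sp}D_{\rm sp}=\Omega(J/\gamma^2)$. With (7), this proves Theorem 2(a). ∎

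***Hard instances for the gap problems.*** Theorem 1(a) requires a matrix whose resolvent reaches the order $K/\varepsilon^m$ along an entire band. We use a ring with an imaginary gauge field of Hatano–Nelson type [12] and zero total flux. The End Matter bounds its resolvent with a wave-packet pseudomode [13].

**Lemma 3.** *Let $E(w)=w$ or $E(w)=(w+w^{-1})/2$. Let $n=10q$ for an integer $q\ge m$, and let $1\le\kappa\le2^q$. There is an $n\times n$ matrix $F$ with $\|F\|\le2$, eigenvalues $E(e^{2\pi ik/n})$, and an eigenbasis of condition number at most $\kappa$, such that*

$$\|(F-E(w))^{-m}\|=\Omega(\kappa n^m)$$

*whenever $\big|\ln|w|\big|\le1/n$ and $E(w)$ is not an eigenvalue.*

*Proof of Theorem 1(a).* Put $\rho=r/4$, $K_0=251^2\rho^{1-m}$, $c=\rho/(400m)$ and $\kappa=K/K_0$. The hypothesis forces $\varepsilon\le c$. We can therefore choose an odd $q\in[\rho/(200\varepsilon),\rho/(100\varepsilon)]$, and it satisfies $q\ge m$ and $\kappa\le2^q$. With $N_m$ the nilpotent Jordan block of size $m$, set

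$$B=aI+\rho\,(F\otimes I+I\otimes N_m),$$

and make the following choices.

| Problem | $E(w)$ | $a$ | $b$ | $Y$ |
|---|---|---|---|---|
| Line gap | $(w+w^{-1})/2$ | $i\rho$ | $2ir$ | $\lvert\mathrm{Re}\,z\rvert\le\rho/2,\ \ \rho-\mathrm{Im}\,z\in[3\varepsilon,4\varepsilon]$ |
| Point gap | $w$ | $0$ | $2r$ | $\rho-\lvert z\rvert\in[3\varepsilon,4\varepsilon]$ |
| $PT$ witness | $(w+w^{-1})/2$ | $0$ | $2r$ | $\lvert\mathrm{Re}\,z\rvert\le\rho/2,\ \ \mathrm{Im}\,z\in[3\varepsilon,4\varepsilon]$ |
| Real gap | $(w+w^{-1})/2$ | $0$ | $2r$ | $[3\varepsilon,4\varepsilon]$ |

We have $\|B\|\le r$, and $B$ has Jordan condition number at most $\kappa\rho^{1-m}$. By (6), all the matrices $A_0$ and $A_{j,h}$ have Jordan blocks of size at most $m$ and Jordan condition number at most $K$.

A correct algorithm separates $A_0$ from every $A_{j,h}$:

- For the line and point gaps, $g$ drops from $\rho$ to at most $\rho-3\varepsilon$, while a correct output has $|f(\hat\lambda)-g|\le\varepsilon$.
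- For the witness, $A_0$ has real spectrum and $\mathrm{Im}\,\lambda_j\ge3\varepsilon$.
- For the real gap, $n\equiv2\pmod4$ gives $g=\rho\sin(\pi/n)\ge20\varepsilon$ for $A_0$. Each $A_{j,h}$ has real spectrum and $g\le4\varepsilon$.

Every $z\in Y$ equals $a+\rho E(w)$ for some $w$ with $|\ln|w||\le5\varepsilon/\rho\le1/n$. This is immediate for $E(w)=w$. In the other cases, write $w=e^{i\theta-\zeta}$, so that $E(w)=\cos\theta\cosh\zeta-i\sin\theta\sinh\zeta$. The real part forces $|\sin\theta|\ge\sqrt3/2$, and the imaginary part then bounds $|\zeta|$.

The corner block of $(B-z)^{-1}$ is $\pm\rho^{-1}(F-E(w))^{-m}$, so Lemma 3 gives $C_B=O(\eta)$ on $Y$. In the first three cases $Y$ has area $\Theta(\varepsilon)$, and hence $\mathcal I_p=\Omega(\varepsilon\eta^{-p})$. In the last case, integrating over the vertical diameters of the disks in $Y_B$ gives

$$\mathcal I_p\ge(2/3)^p\int_YC_B(y)^{1-p}\,dy=\Omega(\varepsilon\eta^{1-p}).$$

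In every case $\mathcal I_2=\Omega(M)$ and $\mathcal I_4=\Omega(M/\eta^2)$. The bounds proved above for separating $A_0$ from the $A_{j,h}$ now give (2). ∎

***Applications.*** First, the limit on witnessing symmetry breaking persists for matrices with an exact antilinear symmetry. Replace each instance by $A\oplus\bar A$, which commutes with a swap followed by complex conjugation. Use the oracle $\mathscr O_A\oplus\overline{\mathscr O_A}$ and the states $(\psi_\mu\oplus\overline{\psi_{\bar\mu}})/\sqrt2$. The hypotheses of Lemma 2 are preserved and the overlap loses a factor $\sqrt2$. So (2) holds for this class when $\gamma\le1/6$.

Second, Eq. (5) converts the shape of a spectral edge into a precision exponent. Let $Y$ be a half-disk of fixed size whose straight side faces the spectrum of $B$ at distance $\varepsilon$. Direct integration gives the following costs for the class (3).

| Spectrum of $B$ | Order of $\mathcal I_4$ | Queries, up to logarithms |
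|---|---|---|
| One normal eigenvalue | $\varepsilon^{-2}$ | $\gamma^{-1}\varepsilon^{-1}$ |
| Normal, $\varepsilon$-dense on a circle | $\varepsilon^{-5/2}$ | $\gamma^{-1}\varepsilon^{-5/4}$ |
| Normal, $\varepsilon$-dense on a parallel segment | $\varepsilon^{-3}$ | $\gamma^{-1}\varepsilon^{-3/2}$ |
| One exceptional point of order $m$ | $\varepsilon^{2-4m}$ | $\gamma^{-1}\varepsilon^{1-2m}$ |

***Discussions.*** Theorems 4 and 5 of Ref. [2] state $\tilde O(K^2\gamma^{-1}\varepsilon^{-2m})$ queries for the point and line gaps. Theorem 1 lowers this total by a factor $\varepsilon^{-1/2}$ and shows that nothing further is possible, up to logarithms. However, Ref. [2] charges only $\tilde O(\gamma^{-1}\varepsilon^{-1})$ queries per run, and that pair of values is incompatible with (2) for large $K$. The discrepancy appears to arise because each singular-value estimate there is priced at accuracy $\varepsilon$, but is compared with a threshold of order $\eta$. That work also assumes a gap above the lowest singular value, which does not enter its count.

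Our lower bounds are black-box statements about the promise (1). They do not cover a single state promised to overlap the target eigenvector, as in Problem 2 of Ref. [1], or the task of finding an arbitrary eigenvalue. The hard matrices are not Lindbladians or stochastic matrices, whose structure might permit faster algorithms. We also leave open overlaps near one, condition numbers near one, and whether (2) is attainable at depths below $1/\eta$.

## End Matter

***Proof of Lemma 1.*** We have $\|G\|\le3r$, so $C_G(z)\ge|z|-3r$. Deleting the diagonal blocks of $S$ changes it by $2r$ in norm and leaves copies of a $2\times2$ nilpotent matrix. Hence

$$C_S(z)\le2r+\sqrt{|z|^2+1/16}-1/4 .$$

The function $y+1/4-\sqrt{y^2+1/16}$ is increasing, and at $y=6r$ it is at least $6r-72r^2\ge5r$. So $|z|\ge6r$ would give $C_S(z)\le|z|-3r\le C_G(z)$. It follows that $|z|<6r$.

Since $C_S(z)>0$, the matrix $S-z$ is invertible. The off-diagonal block of its inverse is $-\frac12(b-z)^{-1}(B-z)^{-1}$, so $C_S(z)\le16rC_B(z)$. By (6),

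$$\min\{C_B(z),|z-\lambda|\}\le3C_G(z)<48rC_B(z)\le C_B(z)/9 .$$

Thus $|z-\lambda|\le C_B(z)/9$, and the Lipschitz property gives $|z-\lambda|\le C_B(\lambda)/8$.

Let $(v,\zeta)$ be a unit lowest right singular vector of $G-z$, with $\zeta\in\mathbb C$. Write $v=t\zeta x+v'$. Then

$$(G-z)(v,\zeta)=\big((B-z)v'+t\zeta(\lambda-z)x,\ (\lambda-z)\zeta\big).$$

This vector has norm $C_G(z)\le|z-\lambda|$, so its first component has norm at most $|z-\lambda|\,\|v\|$. Consequently

$$C_B(z)\|v'\|\le|z-\lambda|\,(\|v\|+t|\zeta|)\le\tfrac19C_B(z)\,(2t|\zeta|+\|v'\|),$$

which gives $\|v'\|\le t|\zeta|/4$. Normalization now yields $|\zeta|\ge4/\sqrt{41}$. Finally, $|\langle x|v\rangle|\ge\frac34t|\zeta|\ge0.46\,t$. ∎

***Proof of Lemma 2.*** Fix the outcomes of the first $k-1$ runs. Suppose run $k$ calls $\mathscr O$ and $\mathscr P$ a total of $d$ and $d'$ times, and let $\phi^0,\phi^i$ be its final states on instances $0$ and $i$. Replace the queries one at a time and apply Minkowski's inequality:

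$$\mathbb E_i\|\phi^i-\phi^0\|^2\le(d\sqrt\alpha+d'\sqrt\beta)^2\le2(\alpha dD_{\rm be}+\beta d'D_{\rm sp}).$$

Let $p_k,q_k$ be the two outcome distributions, and put

$$h_k=1-\sum_o\sqrt{p_k(o)q_k(o)}\le\tfrac12\|\phi^i-\phi^0\|^2.$$

Let $\mathbb E_0$ denote expectation over transcripts on instance $0$. Summing over runs and averaging shows that some $i$ satisfies

$$\mathbb E_0\sum_kh_k\le\Gamma:=\alpha Q_{\rm be}D_{\rm be}+\beta Q_{\rm sp}D_{\rm sp}.$$

Fix this $i$, and let $X_k=\sqrt{q_k(o_k)/p_k(o_k)}-1$, where $o_k$ is the observed outcome. Given the past, $X_k$ has mean $-h_k$ and second moment at most $2h_k$. The variables $X_k+h_k$ are martingale differences, so

$$\mathbb E_0\Big[\big|\textstyle\sum_kX_k\big|+\sum_kX_k^2\Big]\le\sqrt{2\Gamma}+3\Gamma .$$

Suppose $\Gamma<10^{-5}$. By Markov's inequality, the bracket is at most $0.05$ with probability at least $0.9$. On this event every $X_k\ge-1/2$, so $\ln(1+X_k)\ge X_k-X_k^2$. The likelihood ratio of the transcript is then $\prod_k(1+X_k)^2\ge e^{-0.1}>0.9$. On instance $i$ the algorithm therefore answers False with probability at least $0.9\,(2/3-0.1)>1/3$, a contradiction. ∎

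***Proof of Lemma 3.*** Let $U$ be the cyclic shift $(U\xi)_k=\xi_{k+1}$ on $\mathbb C^n$. Let $\chi$ equal $0$ outside $[3,7]$, equal $1$ on $[4,6]$, and interpolate linearly. Put

$$P=\mathrm{diag}\big(\kappa^{\chi(k/q)}\big)_{k=0}^{n-1},\qquad F=PE(U)P^{-1}.$$

Neighboring entries of $P$ have ratio at most $\kappa^{1/q}\le2$, so $\|F\|\le2$. The claims on eigenvalues and conditioning hold because $E(U)$ is normal.

Fix a smooth function $\varphi$ that vanishes outside $[1,9]$ and equals $1$ on $[2,8]$. Define

$$\xi_k=w^k\varphi(k/q),\qquad\xi'=(E(U)-E(w))^m\xi.$$

The operator here couples sites at distance at most $m\le q$, so no wrap-around occurs. It annihilates the sequence $w^k$, so $\xi'$ vanishes on $[3q,7q]$. Hence $P\xi'=\xi'$.

The operator $E(U)-E(w)$ equals $U-w$ times either $I$ or $\frac12(I-w^{-1}U^{-1})$. That factor has norm at most $2$ and commutes with $U$. The $k$th entry of $(U-w)^m\xi$ is $w^{k+m}$ times an $m$th finite difference of $\varphi$ with step $1/q$, and is thus $O(q^{-m})$. Therefore

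$$\|(F-E(w))^mP\xi\|=\|\xi'\|=O(n^{1/2-m}).$$

On the other hand, the sites in $[4q,6q]$ give $\|P\xi\|\ge\kappa\sqrt{2q}/e$. Taking the ratio proves the lemma. ∎

***Comparison of the integrals.*** To prove (7), let $y\in Y$. By maximality, $|y-\lambda_j|\le(C_B(y)+c_j)/2$ for some $j$. The Lipschitz property then gives $c_j/3\le C_B(y)\le3c_j$. So $\mathcal D(y,C_B(y)/2)$ lies in $\mathcal D(\lambda_j,7c_j/2)$, and $C_B\ge c_j/6$ on the former disk. Summing over $j$ gives $\mathcal I_p(B,Y)=O(\sum_jc_j^{2-p})$ for $p=2,4$.

Now suppose (3) holds. Then $Y_A\subset Y_B$. For $y\in Y$ and $z\in\mathcal D(y,C_A(y)/2)$,

$$C_A(z)\ge C_B(y)/506\ge C_B(z)/759.$$

Hence $\mathcal I_4(A,Y)\le759^4\,\mathcal I_4(B,Y)$. ∎

## Supplemental material

We use three published tools.

1. **Singular-value filter** [14]. Suppose $X$ is block encoded with constant normalization, and let $\tau=O(1)$. There is a test using $O(\tau^{-1}\log\delta^{-1})$ queries whose acceptance probability on a state $\psi$ lies between $(1-\delta)\|\Pi^X_\tau\psi\|^2$ and $\|\Pi^X_{2\tau}\psi\|^2+\delta$.
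2. **FQED** [1]. Under (1), a circuit with $O(\gamma^{-1}\tau^{-1}\,\mathrm{polylog}(1/(\gamma\tau\delta)))$ queries accepts with probability at least $1-\delta$ if $C_A(\mu)\le\tau$, and at most $\delta$ if $C_A(\mu)>2\tau$. We defer its measurements and read $\mu$ from a register.
3. **Distance to the spectrum** (supplemental Lemma 1 of Ref. [1]). For $|\mu|\le1$,
$$C_A(\mu)\le\mathrm{dist}(\mu,\mathrm{spec}\,A)\le3\,(KC_A(\mu))^{1/m}.$$

### I. Quantum algorithms for the gap problems

We prove Theorem 1(b), taking $s$ to be an integer without loss of generality.

#### A. Searching one band

Let $\Omega(\varepsilon)\le\Delta\le3$. A *band* is the part of the unit disk on which $f$ lies in a given interval of length at most $2\Delta$. For the real gap, intersect it with the real axis.

Put $\tau=(\Delta/3)^m/(2K)=\Omega(\eta)$, and choose a $\tau$-net inside the band. It has $O(\Delta/\tau^2)$ points, or $O(\Delta/\tau)$ in the real case. Both expressions are nonincreasing in $\Delta$, so the size is $O(M)$.

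Prepare the uniform superposition over the net, call $\mathscr P$, and apply the filter to $A-\mu$. If the band contains an eigenvalue, the acceptance probability is $\sin^2\theta=\Omega(\gamma^2/M)$.

A run applies $l$ rounds of amplitude amplification, with $l$ uniform in $\{0,\dots,s-1\}$ [15]. It accepts with probability

$$\frac1s\sum_{l<s}\sin^2((2l+1)\theta)=\frac12-\frac{\sin4s\theta}{4s\sin2\theta}=\Omega\big(\min\{1,s^2\sin^2\theta\}\big).$$

So $\tilde O(M/(\gamma^2s^2))$ runs find an accepted shift with high probability.

Amplification multiplies the accepted component by a scalar of modulus at most $2s$. A run thus accepts a shift with $C_A(\mu)>2\tau$ with probability at most $4s^2\delta$, which an inverse-polynomial $\delta$ makes negligible.

In summary, the search returns a point if the band contains an eigenvalue. By the third tool, any point it returns is within $\Delta$ of an eigenvalue. Its costs are those in Theorem 1(b).

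#### B. Locating the gap

Let $\varepsilon'=\varepsilon/4$ and $\Delta_k=2^k\varepsilon'$. For a trial value $a$, the set $\{f\le a\}$ is covered by the $O(\log\varepsilon^{-1})$ bands

$$\Delta_k\le a+\varepsilon'-f(z)\le2\Delta_k,\qquad k=0,1,\dots$$

Search the $k$th band with $\Delta=\Delta_k$. If no point is returned, then $g>a$. If a point is returned, then $g\le a+\varepsilon'$, because $f$ is 1-Lipschitz.

Bisection over multiples of $\varepsilon'$ finds $a$ with $a<g\le a+2\varepsilon'$. A final search of $\{a\le f\le a+2\varepsilon'\}$ with $\Delta=\varepsilon'$ returns a valid $\hat\lambda$. For the $PT$ witness, use $f(z)=1-|\mathrm{Im}\,z|$ and accuracy $\varepsilon/5$. Only $O(\log^2\varepsilon^{-1})$ searches are made. ∎

### II. Quantum algorithm without a condition number

We prove Theorem 2(b). The method adapts quantum backtracking [16] with variable costs [17,18] to a quadtree of FQEDs. The analysis follows the effective spectral gap argument of Ref. [19]. We give it in full because an FQED may accept with any probability between its two thresholds.

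#### A. The quadtree

Subdivide $[-1,1]^2$ into closed dyadic squares, of side $2^{1-k}$ at level $k$. For each square $R$ meeting $Y$, fix $y_R\in R\cap Y$. The *detector* of $R$ is the FQED at $y_R$ with threshold $2^{2-k}$. Squares missing $Y$ are always rejected.

Call $R$ *live* if it meets $Y$ and $C_A(y_R)\le2^{3-k}$. The detector accepts with probability at least $1-\delta$ if $R\cap Y$ contains an eigenvalue. It accepts with probability at most $\delta$ if $R$ is not live.

Let $L$ be the least level with $2^{3-L}<1/\Lambda$, so that $2^L=O(\Lambda)$. Pad the level-$k$ detectors to $T_k=2^kT_0$ steps, with at most one query per step and $T_0=\tilde O(1/\gamma)$. Define $\mathrm{wt}(R)$ as the sum of $4^{\text{level}}$ over the live squares in the subtree of $R$, down to level $L$.

In the False case, no square of level $L$ is live. At each level $k$, the disks $\mathcal D(y_R,C_A(y_R)/2)$ of the live squares have radius at most twice the side length, so they cover each point $O(1)$ times. By (4), each contributes $\Omega(4^k)$ to $\mathcal I_4(A,Y)$. Therefore

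$$\mathrm{wt}(\text{root})=O(LW).\tag{S1}$$

#### B. Testing a subtree

**Lemma 4.** *For each square $R$ of level at most $L$, there is a test with $\tilde O(\Lambda/\gamma)$ queries and inverse-polynomial error that behaves as follows. It accepts if $R\cap Y$ contains an eigenvalue. It rejects if $\mathrm{wt}(R)\le\Lambda^2$ and no square of level $L$ is live.*

*Proof.* Define operators $Z_1,\dots,Z_T$ by passing through the levels $k$ from that of $R$ to $L$. At each level, do the following.

1. Apply the $T_k$ detector steps on a fresh workspace, controlled on the registers that name the current square. Include the projection onto acceptance in the last step.
2. If $k<L$, apply the branching operator $\sum_{j=0}^3|j\rangle\langle0|$ to a fresh register, which names a child.

Each $Z_l$ has norm at most $2$ and contains at most one query. Let $\phi_0$ be the all-zero state, and let $\phi_l=Z_l\phi_{l-1}$. Put $\omega_0=1$, and put $\omega_l=T_k$ when step $l$ belongs to level $k$.

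On sequences $\xi=(\xi_0,\dots,\xi_T)$, define

$$(\mathcal L\xi)_l=\sqrt{\omega_{l-1}/\omega_l}\;\xi_{l-1}-Z_l^\dagger\xi_l,\qquad l=1,\dots,T .$$

The weights are nondecreasing, so $\mathcal L/3$ can be block encoded with $O(1)$ queries controlled on $l$. We apply the singular-value filter for $\mathcal L$ to $e=(\phi_0,0,\dots,0)$.

*Acceptance.* Suppose $R\cap Y$ contains an eigenvalue, and choose nested squares containing it down to level $L$. Let $\chi_T$ be the component of $\phi_T$ on this path. Then $\|\chi_T\|^2\ge(1-\delta)^{L+1}\ge1/2$.

Set $\chi_{l-1}=Z_l^\dagger\chi_l$. Each $\chi_l$ has definite values in the child registers, so $\|\chi_l\|\le1$. The sequence $\xi_l=\chi_l/\sqrt{\omega_l}$ satisfies

$$\mathcal L\xi=0,\qquad\langle e|\xi\rangle=\langle\phi_T|\chi_T\rangle\ge\tfrac12,\qquad\|\xi\|^2\le1+\sum_k\frac{T_k+1}{T_k}\le2L+3 .$$

Hence $\|\Pi_0^{\mathcal L}e\|\ge\sigma:=1/(2\sqrt{2L+3})$.

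*Rejection.* Put $\Phi_l=\sqrt{\omega_l}\,\phi_{l-1}$. The recursion for $\phi_l$ gives

$$e=\mathcal L^\dagger\Phi+(0,\dots,0,\sqrt{T_L}\,\phi_T).$$

Different paths are orthogonal, and the squared norm on a path is the product of the acceptance probabilities along it. Let $n_k$ count the live level-$k$ squares in the subtree of $R$, and take $\delta\le4^{-L}$. Throughout level $k$ we then have $\|\phi_{l-1}\|^2\le4(n_{k-1}+1)$. Consequently

$$\|\Phi\|^2\le8\sum_kT_k^2(n_{k-1}+1)=O\big(T_0^2(\mathrm{wt}(R)+4^L)\big)=O(T_0^2\Lambda^2).$$

Since no square of level $L$ is live, $\|\phi_T\|^2\le4^L\delta$. It follows that

$$\|\Pi^{\mathcal L}_{2\tau}e\|\le2\tau\|\Phi\|+\sqrt{4^LT_L\delta}\le\sigma/2$$

for some $\tau=\Theta(\sigma/(T_0\Lambda))$ and a sufficiently small inverse-polynomial $\delta$.

The filter at this threshold uses $\tilde O(\Lambda/\gamma)$ queries. Its acceptance probabilities in the two cases differ by $\Omega(1/L)$, so polylogarithmically many repetitions distinguish them. ∎

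#### C. Divide-and-conquer over subtrees

Apply Lemma 4 to the root. Discard any rejected square, and test the four children of any accepted square of level below $L$. Answer True if a square of level $L$ is accepted or if the number of tests exceeds a cap. Otherwise answer False.

If $Y$ contains an eigenvalue, no square containing it is discarded, so the answer is True.

In the False case, only squares with $\mathrm{wt}(R)>\Lambda^2$ can be accepted. By (S1), there are $O(LW/\Lambda^2)$ of these at each level, and there are none at level $L$. A cap of $1+O(L^2W/\Lambda^2)$ tests is therefore never exceeded, and the answer is False.

A union bound controls the error. Each test costs $\tilde O(\Lambda/\gamma)$ queries, for a total of $\tilde O((\Lambda+W/\Lambda)/\gamma)$. ∎

## References

[1] X.-M. Zhang, Y. Zhang, W. He, and X. Yuan, Exponential quantum advantages for practical non-Hermitian eigenproblems, Phys. Rev. Lett. **135**, 140601 (2025); arXiv:2401.12091.

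[2] H. Lin and Y. Shang, Quantum eigensolver for non-normal matrices via ground state energy estimation, arXiv:2502.18119.

[3] G. Yang, J. Leng, X. Wu, and L. Lin, Quantum estimation of non-Hermitian pseudospectra, arXiv:2603.16214.

[4] G. H. Low and Y. Su, Quantum eigenvalue processing, SIAM J. Comput. **55**, 135 (2026).

[5] Y. Zhang, Y. Wu, and X. Yuan, Heisenberg-limited quantum eigenvalue estimation for non-normal matrices, arXiv:2510.19651.

[6] N. S. Mande and R. de Wolf, Tight bounds for quantum phase estimation and related problems, Quantum **10**, 2140 (2026).

[7] R. D. Somma and R. de Wolf, Optimal lower bound for ground-state energy estimation with a guiding state, arXiv:2608.24493.

[8] M. Fitzsimmons, M. Serry, M. Kumari, and J. Liu, Quantum query complexity of Hurwitz stability testing, arXiv:2610.41180.

[9] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, Strengths and weaknesses of quantum computing, SIAM J. Comput. **26**, 1510 (1997).

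[10] X. Sun and Y. Zheng, Hybrid decision trees: Longer quantum time is strictly more powerful, arXiv:1911.13091.

[11] A. Ambainis, Quantum search with variable times, arXiv:quant-ph/0609168.

[12] N. Hatano and D. R. Nelson, Localization transitions in non-Hermitian quantum mechanics, Phys. Rev. Lett. **77**, 570 (1996).

[13] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra* (Princeton University Press, 2005).

[14] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, Quantum singular value transformation and beyond, in *Proc. STOC 2019*, p. 193.

[15] M. Boyer, G. Brassard, P. Høyer, and A. Tapp, Tight bounds on quantum searching, Fortschr. Phys. **46**, 493 (1998).

[16] A. Montanaro, Quantum walk speedup of backtracking algorithms, arXiv:1509.02374.

[17] S. Jeffery, Quantum subroutine composition, arXiv:2209.14146.

[18] J. Vihrovs, Quantum search on computation trees, arXiv:2505.22405.

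[19] T. Lee, R. Mittal, B. W. Reichardt, R. Špalek, and M. Szegedy, Quantum query complexity of state conversion, in *Proc. FOCS 2011*, p. 344.
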